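\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\title{State Evolution for the Matrix Tensor Product Model\\ beyond Lipschitz Denoisers and Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rossetti and Reeves proved a state evolution for approximate message passing (AMP) in the matrix tensor product model, assuming uniformly Lipschitz denoisers, a fixed rank and a fixed number of views. We extend their theorem to the exact posterior mean of a general prior, whose Lipschitz constant can be of the order of the dimension $n$. The algorithm is not smoothed or otherwise modified. In place of the Lipschitz assumption, we need the minimum mean squared error to have no jump along the state evolution, and a nondegeneracy condition. For Bayes-optimal AMP, the first holds at all but countably many signal strengths, and the second is automatic in rank one. The result covers all stationary ergodic signals of finite variance and binary linear codes. Our theorem also allows any number of views and any rank $d=o(n)$, and this range is optimal. The main tool is a dimension-free stability inequality for the posterior mean of an arbitrary prior in Gaussian noise.
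\end{abstract}

\section{Introduction}
Approximate message passing (AMP) \cite{DMM,BM} is one of the few methods for low-rank matrix estimation whose error can be computed exactly. Its iterates behave like observations of the signal in Gaussian noise, with parameters given by a recursion called \textit{state evolution} (SE). The best denoiser to apply to an iterate is therefore the posterior mean, which is non-separable when the signal has dependent entries.

SE for non-separable denoisers was conjectured in \cite{DJM} and studied numerically, with stationary ergodic signals in view, in \cite{MZB}. It was proved for sliding-window denoisers in \cite{MRB} and for all uniformly Lipschitz denoisers in \cite{BMN,GB}. Rossetti and Reeves \cite{RR} carried this theory to the \textit{matrix tensor product} (MTP) model \cite{R20}, with fixed rank and a fixed number of views. To treat Bayes-optimal AMP, they assume that the posterior mean is uniformly Lipschitz. This requires the posterior covariance to be bounded at every observation, however unlikely, and it fails for natural priors (Section~\ref{sec:examples}).

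Later work gives long time horizons for separable denoisers \cite{LW} and dimension-free error bounds for Lipschitz ones \cite{R25}. Closest to our question, \cite{LWF} replaces the Lipschitz assumption by the hypothesis that the denoiser is stable, with high probability, under perturbations of polylogarithmic size, and \cite{RTA} treats scalar denoisers with finitely many jumps. To our knowledge, all previous SE theorems for general non-separable denoisers take some form of stability of the denoiser as a hypothesis.

We show that for the posterior mean the required stability can be proved. Theorem~\ref{th:main} contains Theorems~1 and~2 of \cite{RR} and extends them in two ways: the denoisers may be posterior means with no bound on their Lipschitz constants, and the rank and the number of views may grow. Theorem~\ref{th:bayes} specializes the result to Bayes-optimal AMP.

It is not enough to approximate the posterior mean by a Lipschitz map under the Gaussian model, because the iterates are close to that model only in Euclidean distance, and could lie where the approximation is poor. We use one more property of AMP: each iterate contains fresh Gaussian noise. Together with the convexity of the log-partition function, this determines the output of the denoiser (Proposition~\ref{prop:stab}).

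\subsection{The matrix tensor product model}
The signal is a random matrix $X\in\R^{n\times d}$, and the observations are
\begin{equation}\label{eq:model}
Y_k=\frac1nX\Lambda_kX^\top+\frac1{\sqrt n}G_k,\qquad G_k=\frac{W_k+\sigma_kW_k^\top}{\sqrt2},\qquad k\in[K].
\end{equation}
Here $\sigma_k\in\{\pm1\}$, the known coupling matrices satisfy $\Lambda_k^\top=\sigma_k\Lambda_k$, and the $W_k$ are independent $n\times n$ standard Gaussian matrices. They are independent of $(X,M^0)$, where $M^0\in\R^{n\times d}$ is the initialization.

The signs let us treat both models of \cite{RR} at once. The symmetric model has $\sigma_k=1$. An asymmetric view $Y=X\Gamma X^\top/n+W/\sqrt n$ is equivalent to the two views $Y^\pm=(Y\pm Y^\top)/\sqrt2$, whose noises are independent. With $A^\pm=(A\pm A^\top)/\sqrt2$ we have
\[
Y^+M(A^+)^\top+Y^-M(A^-)^\top=YMA^\top+Y^\top MA,
\]
so the algorithm below also includes the asymmetric algorithm of \cite{RR}.

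\subsection{Definitions and notation}
The number of iterations $T$ is fixed. Everything else, including $d$ and $K$, may depend on $n$. A deterministic matrix is \textit{bounded} if its operator norm is $O(1)$, and \textit{nondegenerate} if it is $\succeq cI$ for some $c>0$ and all large $n$. We write $\|\cdot\|_1$ for the trace norm and $\|U\|_n=\|U\|_F/\sqrt{nd}$. For $n\times d$ matrices, $U\approx U'$ means $\|U-U'\|_n=o_p(1)$. For matrices with $O(d)$ rows and columns, $E\simeq E'$ means $\|E-E'\|_F=o_p(\sqrt d)$.

Functions $\phi_n$ are \textit{uniformly pseudo-Lipschitz} if, for some fixed $L$ and $p\ge1$,
\[
|\phi_n(U)-\phi_n(U')|\le L\|U-U'\|_n\,(1+\|U\|_n^{p-1}+\|U'\|_n^{p-1}).
\]
A random matrix $U$ is \textit{concentrated} if $\phi_n(U)-\E\phi_n(U)=o_p(1)$ for all such $\phi_n$. This is the assumption on the signal in \cite{RR}.

For $S\succ0$, let $\hat X_S=\E[X\mid XS^{1/2}+N]$, with $N$ an independent standard Gaussian matrix. The overlap function and the minimum mean squared error (MMSE) matrix are
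\[
\psi_n(S)=\frac1n\E[\hat X_S^\top\hat X_S],\qquad M_n(S)=\frac1n\E[X^\top X]-\psi_n(S).
\]
The map $\psi_n$ preserves the Loewner order \cite{RPD}. We call $S=S_n$ \textit{regular} if
\[
\lim_{u\downarrow0}\ \limsup_{n\to\infty}\ \frac1d\tr\big\{\psi_n((1+u)S)-\psi_n((1-u)S)\big\}=0,
\]
that is, if the MMSE has no jump at $S$.

\section{Approximate message passing}
\subsection{AMP for the MTP}
Fix reweighting matrices $A_k^t\in\R^{d\times d}$ and denoisers $f_t:\R^{n\times d}\to\R^{n\times d}$. SE is described by bounded deterministic $d\times d$ matrices $F^t$, $Q^{s,t}$ and $D^t$, such that the block matrices $Q^{[t]}=(Q^{r,s})_{r,s\le t}$ are positive semi-definite. Put
\[
K^t=\sum_k\Lambda_kF^t(A_k^t)^\top,\qquad
\Sigma^{s,t}=\sum_kA_k^sQ^{s,t}(A_k^t)^\top,\qquad
B^t=\sum_k\sigma_kA_k^{t+1}D^tA_k^t,
\]
and $\Sigma^t=\Sigma^{t,t}$. Let $(Z^1,\dots,Z^T)$ be independent of $(X,M^0)$, with i.i.d.\ centered Gaussian rows of covariance $(\Sigma^{s,t})_{s,t\le T}$. The \textit{Gaussian model} is
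\[
H^t=XK^t+Z^t,\qquad \bar M^t=f_t(H^t),\qquad \bar M^0=M^0,\qquad N^t=Z^t(\Sigma^t)^{\dagger/2},
\]
where $\dagger/2$ denotes the square root of the pseudo-inverse. Our assumptions involve only this model.

\begin{enumerate}[label=(H\arabic*)]
\item $d=o(n)$. The matrices $\sum_k\Lambda_k\Lambda_k^\top$, $\sum_kA_k^t(A_k^t)^\top$ and $\sum_k(A_k^t)^\top A_k^t$ are bounded.
\item $\E\|X\|_{\op}^2=O(n)$, and $\E\|\bar M^t\|_{\op}^2=O(n)$ for $0\le t\le T$.
\item The SE equations hold in probability: for $s,t\in[T]$, with $t<T$ in the last relation,
\[
\frac1nX^\top\bar M^{t-1}\simeq F^t,\qquad
\frac1n(\bar M^{s-1})^\top\bar M^{t-1}\simeq Q^{s,t},\qquad
\frac1n(\bar M^t)^\top N^t\simeq D^t(\Sigma^t)^{1/2}.
\]
\item Each step $t\in[T]$ is of one of two types.
\begin{itemize}
\item[(L)] The denoiser $f_t$ is Lipschitz, uniformly in $n$.
\item[(B)] The denoiser is $f_t(y)=\E[X\mid H^t=y]$, given by Bayes' formula. The matrices $\Sigma^t$ and $K^t(K^t)^\top$ are nondegenerate, and $S^t=K^t(\Sigma^t)^{-1}(K^t)^\top$ is regular. Either $Q^{[t]}$ is nondegenerate or $\tr M_n(S^t)=o(d)$.
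\end{itemize}
\end{enumerate}

For fixed $d$, (H2) asks only for bounded second moments. For a posterior mean, the bound on $\bar M^t$ follows from the one on $X$ by Jensen's inequality. In (H3), one normally defines $F^t$ and $Q^{s,t}$ recursively as the expectations of the left sides, or their limits, and takes $D^t$ to be the expected divergence matrix, $D^t_{jl}=n^{-1}\sum_i\E[\partial\bar M^t_{ij}/\partial H^t_{il}]$. By Stein's lemma, (H3) then says that the left sides are close to their means. Proposition~\ref{prop:avg} verifies this for several classes of priors.

The algorithm is that of \cite{RR}:
\begin{equation}\label{eq:amp}
X^t=\sum_kY_kM^{t-1}(A_k^t)^\top-M^{t-2}(B^{t-1})^\top,\qquad M^t=f_t(X^t),
\end{equation}
with the correction term omitted for $t=1$. A \textit{coupling} is a joint realization of the algorithm and the Gaussian model with the same $(X,M^0)$.

\begin{theorem}\label{th:main}
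Under (H1)--(H4), there is a coupling such that
\[
X^t\approx H^t\quad\text{and}\quad M^t\approx\bar M^t\qquad\text{for all }t\in[T].
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\begin{cor}\label{cor:test}
Suppose in addition that $d$ is fixed and $X$ is concentrated. For all uniformly pseudo-Lipschitz $\phi_n$,
\[
\phi_n(X,X^1,\dots,X^T)-\E\,\phi_n(X,H^1,\dots,H^T)=o_p(1).
\]
\end{cor}
\begin{proof}
Since $\|X\|_n$ and $\|H^t\|_n$ are $O_p(1)$, Theorem~\ref{th:main} lets us replace $X^t$ by $H^t$. By the Gaussian Poincar\'e inequality, the variance of $\phi_n(X,H^1,\dots,H^T)$ given $X$ is $O_p(1/n)$. Its conditional mean is a uniformly pseudo-Lipschitz function of $X$, and $X$ is concentrated.
\end{proof}

The algorithm does not need to know the prior or the correction terms exactly.

\begin{cor}\label{cor:robust}
Theorem~\ref{th:main} remains true, with the same Gaussian model, after either or both of the following changes to the algorithm.
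\begin{enumerate}[label=(\alph*)]
\item At steps of type (B), the posterior mean is computed under a prior $\Pi$ with $\KL(P_X\|\Pi)=o(nd)$ and $\int\|x\|_n^2\,\Pi(dx)=O(1)$.
\item $B^t$ is replaced by a function $\hat B^t$ of $M^0,X^1,\dots,X^t$ with $\|\hat B^t-B^t\|_{\op}=o_p(1)$.
\end{enumerate}
\end{cor}
\begin{proof}
Both changes are allowed throughout Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[The rank condition is optimal]
Let $d\le n$, $K=T=\sigma_1=1$, $X=0$, $\Lambda_1=A_1^1=I$, $f_1=0$ and $M^0=\sqrt n\,U$, where $U$ is deterministic with orthonormal columns. All assumptions other than $d=o(n)$ hold, and $H^1$ is standard Gaussian. The matrix $U^\top X^1=U^\top G_1U$ is symmetric. In every coupling, $\|X^1-H^1\|_F^2$ is therefore at least the squared norm of the antisymmetric part of $U^\top H^1$, which is chi-squared with $d(d-1)/2$ degrees of freedom. Thus $X^1\approx H^1$ forces $d=o(n)$.
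\end{remark}

\subsection{Self-averaging priors}
We consider four classes of signals.
\begin{enumerate}[label=(P\arabic*)]
\item $d$ is fixed and $(X,M^0)$ is concentrated.
\item $d$ is fixed and the rows of $(X,M^0)$ are $n$ consecutive terms of a stationary ergodic process with finite second moments.
\item $d=1$, $X$ is uniform on a binary linear code (a subgroup of $\{\pm1\}^n$), and $M^0=aX+a'N^0$, with constants $a,a'$ and an independent standard Gaussian $N^0$.
\item The rows of $(X,M^0)$ are independent, and their norms have fourth moments $O(d^2)$, uniformly over the rows.
\end{enumerate}

\begin{prop}\label{prop:avg}
Assume (H1), (H2), (H4) and one of (P1)--(P4). In cases (P2)--(P4), let all denoisers be posterior means. In case (P2), let $K^t$ and $\Sigma^{s,t}$ be independent of $n$. Then
\[
\frac1nU^\top U'\simeq\frac1n\E[U^\top U']\qquad\text{for all }U,U'\in\{X,\bar M^0,\dots,\bar M^T,N^1,\dots,N^T\}.
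\]
In case (P1), it suffices that $X$ be concentrated if neither $U$ nor $U'$ is $\bar M^0$. In case (P2), the expectations converge and $\psi_n$ converges pointwise.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:avg}.
\end{proof}

Under the assumptions of \cite{RR}, $d$ and $K$ are fixed, $X$ is concentrated and all steps are of type (L). The relations in (H3) that involve $M^0$ are assumed there, and the others follow from Proposition~\ref{prop:avg}. Hence Corollary~\ref{cor:test} contains Theorems~1 and~2 of \cite{RR}.

\section{Bayes-optimal inference with AMP}
\subsection{Properties of the posterior mean}
Let $\theta\in\R^m$ be random, let $Z$ be an independent standard Gaussian vector, and put $H=\theta+Z$. Write $\eta(y)=\E[\theta\mid H=y]$, and write $\eta_\Pi$ for the same function computed under a prior $\Pi$. For a random vector $U$, let $\|U\|_2^2=\E|U|^2/m$. Define
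\[
q(s)=\big\|\E[\theta\mid\sqrt s\,\theta+Z]\big\|_2^2,\qquad
\omega(u)=q(1+2u)-q(1-2u),\qquad
\kappa=\frac1m\KL(P_\theta\|\Pi).
\]

\begin{prop}\label{prop:stab}
Suppose that $P_\theta$ and $\Pi$ have second moments at most $bm$. Let $0<u<1/2$ and $0\le\delta\le1$. The following hold with a constant $C$ that depends only on $b$.
\begin{enumerate}[label=(\alph*)]
\item There is a $(1/u)$-Lipschitz map $g$ such that $\|\eta(H)-g(H)\|_2^2\le2\omega(u)+bu$.
\item Let $(Z,V)$ be centered Gaussian and independent of $\theta$, with $\E[VZ^\top]=I$ and $\Cov(V)\preceq bI$. Let $H',V'$ be any random vectors with $\|H'-H\|_2\le\delta$, $\|V'-V\|_2\le\delta$ and
\begin{equation}\label{eq:stein}
\E\langle V',\eta_\Pi(H')\rangle\le\E\dv\eta_\Pi(H').
\end{equation}
Then
\begin{equation}\label{eq:stab}
\|\eta_\Pi(H')-\eta(H)\|_2^2\le8\omega(u)+C\Big(u+\frac{\delta+\kappa}{u}\Big).
\end{equation}
\item If we assume only $\|H'-H\|_2\le\delta$, then \eqref{eq:stab} holds with $2\|\theta-\eta(H)\|_2^2$ added to the right side.
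\end{enumerate}
\end{prop}

Part (a) says that every posterior mean is nearly Lipschitz away from the jumps of the MMSE. In the opposite direction, \cite{YZ} shows that instability of the MMSE obstructs stable estimators. Condition \eqref{eq:stein} is the form in which fresh Gaussian noise enters.

Several ingredients of the proof are known. Recovering derivatives of convex free energies from their values is standard in statistical mechanics. The continuity bound \eqref{eq:cont} is of the kind in \cite{PW}. Transport along a Gaussian flow and Moreau--Yosida regularization come from the theory of gradient flows \cite{OV,AGS}.

\begin{proof}
For $a\in[1/2,1]$, define
\[
\Phi_a(y)=\log\int e^{\langle x,y\rangle-a|x|^2/2}\,\Pi(dx),\qquad\varphi_a(U)=\frac1m\E\,\Phi_a(U).
\]
The function $\Phi_a(y)$ is jointly convex in $(a,y)$, and
\begin{equation}\label{eq:heat}
\nabla\Phi_1=\eta_\Pi,\qquad\partial_a\Phi_a\big|_{a=1}=-\tfrac12\big(\dv\eta_\Pi+|\eta_\Pi|^2\big).
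\end{equation}
With $r=|y|+\sqrt{bm}$, Jensen's inequality and completing the square give $-r^2/2\le\Phi_a(y)\le|y|^2$. Convexity, applied with a step of length $r$ in $y$, gives $|\nabla\Phi_a(y)|\le5r$. Applied with a step from $a=1$ to $a=1/2$, it gives $0\le\dv\eta_\Pi(y)\le6r^2$. So all expectations below are finite, and
\begin{equation}\label{eq:cont}
|\varphi_a(U)-\varphi_a(U')|\le5\,\|U-U'\|_2\big(\|U\|_2+\|U'\|_2+\sqrt b\big).
\end{equation}

Let $\cD(s)=m^{-1}\KL(P_{\sqrt s\theta+Z}\|P_Z)$. The I-MMSE relation \cite{GSV} states that $\cD'=q/2$. Also, $q$ is nondecreasing and at most $b$. Since $e^{\Phi_a}$ is a probability density with respect to $\Normal(0,aI)$, nonnegativity of relative entropy and data processing give, respectively,
\begin{equation}\label{eq:gibbs}
\varphi_a(U)\le\frac1m\KL\big(P_U\|\Normal(0,aI)\big),\qquad\varphi_1(H)\ge\cD(1)-\kappa.
\end{equation}
Below, $\epsilon=u+(\delta+\kappa)/u$.

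\textit{A direction of steep descent.} The laws $\mu_\tau$ of $\tau\theta+Z$ solve the continuity equation with velocity $v_\tau(y)=\E[\theta\mid\tau\theta+Z=y]$. By Lemma~\ref{lem:known}(a), $W_2(\mu_1,\mu_{1-u})\le u\sqrt{m\,q(1)}$. Since $\mu_1$ has a density, an optimal transport map exists. So there is $w=w(H)$ with $H-uw\sim\mu_{1-u}$ and $\|w\|_2^2\le q(1)$. By \eqref{eq:gibbs},
\begin{equation}\label{eq:descent}
\varphi_1(H)-\varphi_1(H-uw)\ge\cD(1)-\cD((1-u)^2)-\kappa\ge u\,q(1-2u)-\frac{bu^2}2-\kappa.
\end{equation}

\textit{Part (a).} Take $\Pi=P_\theta$, and let $g(y)$ minimize $v\mapsto\Phi_1(y-uv)+u|v|^2/2$. This is the Yosida approximation of $\nabla\Phi_1$, which is $(1/u)$-Lipschitz. Convexity and minimality give
\[
\Phi_1(H)-u\langle\eta(H),g(H)\rangle+\tfrac u2|g(H)|^2\le\Phi_1(H-uw)+\tfrac u2|w|^2.
\]
Add $u|\eta(H)|^2/2$, take expectations and use \eqref{eq:descent}. This gives $\|\eta(H)-g(H)\|_2^2\le2q(1)-2q(1-2u)+bu$.

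\textit{A lower bound on the correlation with $w$.} By convexity, $u\langle\eta_\Pi(H'),w\rangle\ge\Phi_1(H')-\Phi_1(H'-uw)$. Hence \eqref{eq:cont} and \eqref{eq:descent} give
\begin{equation}\label{eq:corr}
\frac1m\E\langle\eta_\Pi(H'),w\rangle\ge q(1-2u)-C\epsilon.
\end{equation}
The case $\Pi=P_\theta$, $H'=H$ shows that $\|\eta(H)-w\|_2^2\le2\omega(u)+Cu$.

\textit{Part (b).} Joint convexity and \eqref{eq:heat} give
\[
\Phi_{1-u}(H'-\tfrac u2V')-\Phi_1(H')\ge\tfrac u2\Big(|\eta_\Pi(H')|^2+\dv\eta_\Pi(H')-\langle V',\eta_\Pi(H')\rangle\Big).
\]
Taking expectations and using \eqref{eq:stein}, we obtain
\begin{equation}\label{eq:norm}
\tfrac u2\|\eta_\Pi(H')\|_2^2\le\varphi_{1-u}(H'-\tfrac u2V')-\varphi_1(H').
\end{equation}
The Gaussian vector $Z-uV/2$ has covariance $(1-u)I+u^2\Cov(V)/4$. It is therefore within $Cu^2$, in $\|\cdot\|_2$, of $\sqrt{1-u}\,Z'$ for a standard Gaussian $Z'$ independent of $\theta$. By \eqref{eq:cont} and \eqref{eq:gibbs}, the right side of \eqref{eq:norm} is at most
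\[
\cD\Big(\frac1{1-u}\Big)-\cD(1)+\kappa+C(\delta+u^2)\le\frac u2\,q(1+2u)+Cu\epsilon.
\]
Together with \eqref{eq:corr}, this yields
\[
\|\eta_\Pi(H')-w\|_2^2\le q(1+2u)+q(1)-2q(1-2u)+C\epsilon\le2\omega(u)+C\epsilon.
\]
Thus $\eta_\Pi(H')$ and $\eta(H)$ are both close to $w$, and \eqref{eq:stab} follows.

\textit{Part (c).} Inequality \eqref{eq:stein} always holds with $V'=0$, and hence so does \eqref{eq:norm}. By \eqref{eq:gibbs},
\[
\varphi_{1-u}(H)\le\cD(1)+\tfrac12\log(1-u)+\frac{u(1+\|\theta\|_2^2)}{2(1-u)}\le\cD(1)+\frac u2\|\theta\|_2^2+Cu^2.
\]
Therefore $\|\eta_\Pi(H')\|_2^2\le\|\theta\|_2^2+C\epsilon=q(1)+\|\theta-\eta(H)\|_2^2+C\epsilon$, and we conclude as in (b).
\end{proof}

\begin{remark}\label{rem:white}
At a step of type (B), we apply the proposition with $m=nd$ and
\[
\theta=XK^t(\Sigma^t)^{-1/2},\qquad Z=N^t,\qquad H=H^t(\Sigma^t)^{-1/2}.
\]
Then $f_t(y)=\eta(y(\Sigma^t)^{-1/2})(\Sigma^t)^{1/2}(K^t)^{-1}$, and the matrices in this formula are bounded. Moreover $q(s)=d^{-1}\tr\{S^t\psi_n(sS^t)\}$, so regularity gives $\lim_{u\downarrow0}\limsup_n\omega(u)=0$. By part (a), every denoiser in (H4) is \textit{nearly Lipschitz}: for each $\epsilon>0$ there are uniformly Lipschitz maps $g$ with $\limsup_n\E\|\bar M^t-g(H^t)\|_n^2\le\epsilon$.
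\end{remark}

\subsection{State evolution for general priors}
Fix $d$, $K$ and matrices $\Lambda_k$, put $\cT(Q)=\sum_k\Lambda_kQ\Lambda_k^\top$, and suppose that $\cT(I)\succ0$. We observe \eqref{eq:model} with couplings $\sqrt\gamma\Lambda_k$, where $\gamma>0$ is the signal strength. As in \cite{RR}, we assume that the relevant limits exist and that the initialization is calibrated:
\begin{equation}\label{eq:limits}
\frac1n\E[X^\top X]\to\bar Q,\qquad
\frac1n\E[X^\top M^0]\to Q^1,\qquad
\frac1n\E[(M^0)^\top M^0]\to Q^1,\qquad
\psi_n\to\psi\text{ pointwise}.
\end{equation}
Write $M(S)=\bar Q-\psi(S)$. Bayes-optimal SE is the recursion
\[
S^t=\gamma\cT(Q^t),\qquad Q^{t+1}=\psi(S^t).
\]
Bayes-optimal AMP is \eqref{eq:amp} with $A_k^t=\sqrt\gamma\Lambda_k$, with $B^t=\gamma\cT(M_n(S^t))$, and with $f_t$ the posterior mean for the channel $H^t=XS^t+N^t(S^t)^{1/2}$.

\begin{theorem}\label{th:bayes}
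Assume \eqref{eq:limits} with $Q^1\succ0$, and one of (P1)--(P3). There is a countable set $\mathcal E$ such that the following holds for all $\gamma\notin\mathcal E$ and all $T$. Suppose that each of $M(S^1),\dots,M(S^{T-1})$ is positive definite or zero, which is always true when $d=1$. Then for each $t\le T$, Bayes-optimal AMP admits a coupling with $X^t\approx H^t$, and in probability
\[
\frac1nX^\top M^t\to Q^{t+1},\qquad\frac1n(X-M^t)^\top(X-M^t)\to M(S^t).
\]
If $\psi$ is continuous, one can take $\mathcal E=\emptyset$.
\end{theorem}

\begin{proof}
Expanding $\E[(X-M^0)^\top(X-M^0)]\succeq0$ shows that $\bar Q\succeq Q^1\succ0$. Comparison with the best linear estimator gives $\psi(S)\succeq\bar Q-(\bar Q^{-1}+S)^{-1}\succ0$ for $S\succ0$. Hence all $Q^t$ and $S^t$ are positive definite.

\textit{Regularity.} By induction, $Q^t(\gamma)$ is nondecreasing in $\gamma$, and hence so is $S^t(\gamma)/\gamma$. Therefore
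\[
Q^{t+1}((1-u)\gamma)\preceq\psi((1-u)S^t(\gamma))\preceq\psi((1+u)S^t(\gamma))\preceq Q^{t+1}((1+u)\gamma).
\]
Let $\mathcal E$ be the countable set of discontinuities of the monotone functions $\gamma\mapsto\tr Q^{t+1}(\gamma)$, $t\ge1$. It is empty if $\psi$ is continuous. Outside $\mathcal E$, every $S^t$ is regular.

\textit{The Gaussian model.} It suffices to prove the conclusion along a subsequence of any given subsequence. We may therefore assume, recursively, that $n^{-1}\E[(\bar M^{s-1})^\top\bar M^{t-1}]$ has a limit $Q^{s,t}$. Then $Q^{t,t}=Q^t$. By \eqref{eq:limits} and the tower property, $Q^t$ is also the limit $F^t$ of $n^{-1}\E[X^\top\bar M^{t-1}]$. Thus $K^t=\Sigma^t=S^t$. The Jacobian of $f_t$ is the posterior covariance, so the expected divergence matrix is $D^t=M_n(S^t)$. This agrees with the stated $B^t$.

\textit{Nondegeneracy.} We claim that $Q^{[t]}\succ0$ and $M(S^t)\succ0$ imply $Q^{[t+1]}\succ0$. Since $\cT(I)\succ0$, the row covariance of $(Z^1,\dots,Z^t)$ is positive definite. So the residual $\zeta$ of $Z^t$ after regression on $Z^1,\dots,Z^{t-1}$ has row covariance $\Upsilon\succ0$. It is independent of $\bar M^0,\dots,\bar M^{t-1}$, and Stein's lemma gives $n^{-1}\E[\zeta^\top\bar M^t]=\Upsilon M_n(S^t)$. If $(v_0,\dots,v_t)$ is a null vector of $Q^{[t+1]}$, then $n^{-1}\E|\sum_s\bar M^sv_s|^2\to0$. Correlating with $\zeta$ gives $\Upsilon M(S^t)v_t=0$. Thus $v_t=0$, and then all $v_s=0$, which proves the claim.

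If instead $M(S^t)=0$, then $Q^{t+1}=\bar Q\succeq Q^t$, so $S^{t+1}\succeq S^t$ and $M(S^{t+1})=0$. Every step $t\le T$ is therefore of type (B). Proposition~\ref{prop:avg} gives (H3), and also gives the stated limits with $\bar M^t$ in place of $M^t$. Theorem~\ref{th:main} completes the proof.
\end{proof}

If the two-time limits $Q^{s,t}$ exist, as is assumed in \cite{RR}, no subsequence is needed. One coupling then serves for all $t\le T$, and in case (P1) the full conclusion of Corollary~\ref{cor:test} holds.

\section{Coded signals and sublinear rank}\label{sec:examples}
\subsection{Coded signals}
Let $X$ be uniform on a subset of $\{\pm1\}^n$ with at least two points and minimum Hamming distance $\Delta$. The posterior mean $f_t$ in Theorem~\ref{th:bayes} has Lipschitz constant at least $\Delta$. To see this, choose an edge $[x,x']$ of the convex hull, and let $y\to\infty$ in a direction that exposes this edge. The Jacobian of $f_t$ is the posterior covariance, which tends to $(x-x')(x-x')^\top/4$.

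For a linear code of linear minimum distance, the Lipschitz constant is thus of order $n$, and the theorems of \cite{BMN,GB,RR} do not apply. Theorem~\ref{th:bayes} applies with $M^0=aX+\sqrt{a-a^2}\,N^0$, for any $a\in(0,1)$ and any sequence of linear codes for which $\psi_n$ converges. By Helly's theorem, every sequence of codes has such a subsequence.

\subsection{Sublinear rank}
Let $X$ have i.i.d.\ centered sub-Gaussian entries of unit variance, with a fixed law, and let $M^0$ be as above. Take any $d=o(n)$, any $K$, and any $\Lambda_k$ with $\cT(I)=I$. With couplings and weights $\sqrt\gamma\Lambda_k$ and posterior mean denoisers, all SE matrices are multiples of the identity, with the same coefficients as for $d=K=1$.

The scalar MMSE function $\mathrm{mmse}(\cdot)$ is continuous and positive. So all steps are of type (B), by the nondegeneracy argument above. Assumption (H2) is the usual norm bound for sub-Gaussian matrices, and (H3) follows from case (P4). For every $\gamma>0$ we obtain
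\[
\|X-M^t\|_n^2\to1-q_{t+1}\ \text{ in probability},\qquad q_1=a,\quad q_{t+1}=1-\mathrm{mmse}(\gamma q_t).
\]
Thus the rank-one recursion describes AMP at every sublinear rank.

\section{Conclusion and discussion}
We have shown that SE for the MTP holds for the exact posterior mean without a Lipschitz assumption, for any number of views and for the optimal range of ranks. The stability that the proof needs is supplied by the Gaussian channel and by the fresh noise in each iterate.

The number of iterations is fixed, and we make no claim at a jump of the MMSE. For $d>1$, Theorem~\ref{th:bayes} leaves open the case of a non-Lipschitz posterior mean with a singular but nonzero MMSE matrix. There a later iterate may carry no fresh noise in a direction that is still uncertain, and we do not know whether SE can fail.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
We repeatedly use the inequalities
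\begin{equation}\label{eq:cs}
\Big\|\sum_kE_kA_k^\top\Big\|_F^2\le\Big\|\sum_kA_kA_k^\top\Big\|_{\op}\sum_k\|E_k\|_F^2,\qquad
\sum_k\|EA_k^\top\|_F^2\le\Big\|\sum_kA_k^\top A_k\Big\|_{\op}\|E\|_F^2.
\end{equation}
They follow by writing the sums as products of block matrices. In the same way, (H1) implies that $K^t$, $\Sigma^{s,t}$ and $B^t$ are bounded. We take $n\ge Td$.

\subsection{Gaussian conditioning}
We use the conditioning method of \cite{Bol,BM}, in an orthonormal form similar to \cite{LW,R25}. Block Gram--Schmidt gives $U_1,\dots,U_T\in\R^{n\times d}$, with jointly orthonormal columns, such that
\[
M^{s-1}=\sqrt n\sum_{r\le s}U_rR_{rs},\qquad R_{ss}=R_{ss}^\top\succeq0.
\]
Here $U_s$ and $R_{ss}$ come from a polar decomposition of the part of $M^{s-1}$ orthogonal to $U_1,\dots,U_{s-1}$. If this part has deficient rank, $U_s$ is completed by a fixed measurable rule. Put $P_s=\sum_{r\le s}U_rU_r^\top$ and $P_s^\perp=I-P_s$. With auxiliary independent $d\times d$ standard Gaussian matrices $\Theta_{k,r,s}$, define
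\[
\Xi_{k,s}=P_s^\perp G_kU_s+\sum_{r\le s}U_r\Theta_{k,r,s}.
\]

Let $\cF_s$ be generated by $X$, $M^0$, and all $G_kU_r$ and $\Theta_{k,r',r}$ with $r\le s$. Then $X^s$, $M^s$ and $U_{s+1}$ are $\cF_s$-measurable. For a fixed orthogonal splitting of $\R^n$, the blocks of $G_k$ on and below the diagonal are independent. By induction on $s$, given $\cF_{s-1}$, the matrices $P_{s-1}^\perp G_kP_{s-1}^\perp$ are therefore distributed as the same compressions of fresh copies of the $G_k$.

It follows that $(\Xi_{k,s})_k$ is standard Gaussian, and that $(U_s^\top G_kU_s)_k$ has the law of $(G_k)_k$ in dimension $d$. These two families and $\cF_{s-1}$ are mutually independent. In particular, the whole array $(\Xi_{k,s})$ is standard Gaussian and independent of $(X,M^0)$.

Fix $t\le T$. Let $U=[U_1,\dots,U_t]$ and $\Xi_k=[\Xi_{k,1},\dots,\Xi_{k,t}]$. Let $R=(R_{rs})_{r,s\le t}$, with zero blocks below the diagonal. Its block columns $R_s$ satisfy $M^{s-1}=\sqrt n\,UR_s$. Since $P_t^\perp G_kU=P_t^\perp\Xi_k$,
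\[
G_kU=\Xi_k+\sigma_kU\Xi_k^\top U+UE_k,\qquad E_k=U^\top G_kU-U^\top\Xi_k-\sigma_k\Xi_k^\top U=\sigma_kE_k^\top.
\]
The $(r,s)$ block of $E_k$ is $-\Theta_{k,r,s}$ for $r<s$, and $U_s^\top G_kU_s-\Theta_{k,s,s}-\sigma_k\Theta_{k,s,s}^\top$ for $r=s$. By Lemma~\ref{lem:norm}, the map $L\mapsto\sum_kE_kL(A_k^s)^\top$ has norm $O_p(\sqrt d)$. For $s\le t$ we have the exact identity
\begin{equation}\label{eq:decomp}
\frac1{\sqrt n}\sum_kG_kM^{s-1}(A_k^s)^\top
=\sum_k\Xi_kR_s(A_k^s)^\top
+\frac U{\sqrt n}\sum_k\sigma_k\Xi_k^\top M^{s-1}(A_k^s)^\top
+U\sum_kE_kR_s(A_k^s)^\top.
\end{equation}

\subsection{Construction of the coupling}\label{app:coupling}
We argue by induction on $t$. Assume that some coupling satisfies $X^s\approx H^s$ and $M^s\approx\bar M^s$ for $1\le s<t$. With (H2), (H3) and \eqref{eq:cs}, this gives
\begin{equation}\label{eq:gram}
\|R^\top R-Q^{[t]}\|_1=o_p(d),\qquad
\frac1n\sum_kX\Lambda_kX^\top M^{s-1}(A_k^s)^\top\approx XK^s\quad(s\le t).
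\end{equation}
For the first relation we use $\|E^\top E'\|_1\le\|E\|_F\|E'\|_F$ and $\|E\|_1\le\sqrt{td}\,\|E\|_F$. For the second, we use $\|X\|_{\op}=O_p(\sqrt n)$, which gives $X^\top M^{s-1}/n\simeq F^s$. Both relations concern the algorithm alone. They imply $\|R\|_F=O_p(\sqrt d)$.

We will build a new coupling, so we need the following fact.
\begin{equation}\label{eq:transfer}
\text{For $1\le s<t$, in any coupling, $X^s\approx H^s$ implies $M^s\approx\bar M^s$.}
\end{equation}
Indeed, Remark~\ref{rem:white} and Markov's inequality give uniformly Lipschitz maps $g$ such that $\limsup_n\P(\|\bar M^s-g(H^s)\|_n>\epsilon)\le\epsilon$. The coupling of the induction hypothesis then gives $\limsup_n\P(\|M^s-g(X^s)\|_n>2\epsilon)\le\epsilon$. Neither probability depends on the coupling. Since $X^s\approx H^s$ implies $g(X^s)\approx g(H^s)$, and $\epsilon$ is arbitrary, \eqref{eq:transfer} follows.

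Choose a deterministic square matrix $\bar R$ with $\bar R^\top\bar R=Q^{[t]}$. It is bounded. By \eqref{eq:gram}, Lemma~\ref{lem:known}(b) and polar decomposition, $R\simeq O\bar R$ for a random orthogonal matrix $O$. This remains true after rounding $O$ to a $(d/n)$-net of the orthogonal group in operator norm. By the volume bound, there is such a net whose size $J$ satisfies
\[
\log J\le(td)^2\log(3n/d)=o(nd).
\]
For each fixed $O'$ in the net, $(\Xi_kO')_k$ is standard Gaussian given $(X,M^0)$. By the union bound, the conditional law of $(\Xi_kO)_k$ has density at most $J$ with respect to the standard Gaussian law, and hence relative entropy at most $\log J$.

Apply Lemma~\ref{lem:known}(c) conditionally on $(X,M^0)$. On an enlarged probability space we obtain a standard Gaussian array $(\bar\Xi_k)_k$, independent of $(X,M^0)$, with $\E\sum_k\|\Xi_kO-\bar\Xi_k\|_F^2\le2\log J$. Thus
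\begin{equation}\label{eq:rot}
R\simeq O\bar R,\qquad\sum_k\|\Xi_kO-\bar\Xi_k\|_F^2=o_p(nd).
\end{equation}
Define $Z^s=\sum_k\bar\Xi_k\bar R_s(A_k^s)^\top$ for $s\le t$. These matrices have the joint law required in the Gaussian model, so they define a coupling.

\subsection{The iterates}\label{app:iter}
We show that $X^s\approx H^s$ for $s=1,\dots,t$ in turn, for any choice of $\bar R$, $O$ and $\bar\Xi$ as above that satisfies \eqref{eq:rot}. By \eqref{eq:transfer}, at stage $s$ we know that $M^{s-1}\approx\bar M^{s-1}$.

The last term of \eqref{eq:decomp} has Frobenius norm $O_p(d)=o_p(\sqrt{nd})$. The first term differs from $Z^s$ by
\[
\sum_k\Xi_k(R_s-O\bar R_s)(A_k^s)^\top+\sum_k(\Xi_kO-\bar\Xi_k)\bar R_s(A_k^s)^\top,
\]
which is $\approx0$ by Lemma~\ref{lem:norm}, \eqref{eq:cs} and \eqref{eq:rot}.

In the middle term, Lemma~\ref{lem:norm} lets us replace $M^{s-1}$ by $\bar M^{s-1}$. Next, \eqref{eq:cs}, \eqref{eq:rot} and $\|\bar M^{s-1}\|_{\op}=O_p(\sqrt n)$ let us replace $\Xi_k^\top$ by $O\bar\Xi_k^\top$. The middle term is therefore $\approx\sqrt n\,UO\Omega^s$, where
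\[
\Omega^s=\frac1n\sum_k\sigma_k\bar\Xi_k^\top\bar M^{s-1}(A_k^s)^\top.
\]
Let $r=s-1$. If $r\ge1$, Gaussian regression gives
\[
\bar\Xi_k=N^rL_k^\top+\Xi_k',\qquad L_k=\bar R_r(A_k^r)^\top(\Sigma^r)^{\dagger/2},
\]
where $(\Xi'_k)_k$ is centered Gaussian, has covariance at most the identity, and is independent of $(X,M^0,Z^r)$. If $r=0$, put $\Xi_k'=\bar\Xi_k$. Given $\bar M^r$, the contribution of $\Xi'$ to $\Omega^s$ has expected squared Frobenius norm at most
\[
\frac{td}{n^2}\sum_k\|\bar M^r(A_k^s)^\top\|_F^2=O_p(d^2/n)=o_p(d).
\]
In particular $\Omega^1\simeq0$. For $r\ge1$, the identity $\Sigma^r=\sum_kA_k^r\bar R_r^\top\bar R_r(A_k^r)^\top$ shows that $\sum_kL_k^\top L_k\preceq I$ and $L_k(\Sigma^r)^{1/2}=\bar R_r(A_k^r)^\top$. So \eqref{eq:cs} and (H3) give
\[
\Omega^s\simeq\sum_k\sigma_kL_k(\Sigma^r)^{1/2}(D^r)^\top(A_k^s)^\top=\bar R_r(B^r)^\top.
\]
The middle term of \eqref{eq:decomp} is thus $\approx\sqrt n\,UR_r(B^r)^\top=M^{s-2}(B^{s-1})^\top$. It cancels the correction term in \eqref{eq:amp} up to an error $\approx0$, also when $\hat B^{s-1}$ is used. With \eqref{eq:gram}, we conclude that $X^s\approx XK^s+Z^s=H^s$.

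\subsection{The denoising step}
It remains to prove that $M^t\approx\bar M^t$. This is immediate for type (L). For type (B), we use the notation of Remark~\ref{rem:white} and put $H'=X^t(\Sigma^t)^{-1/2}$, so that $H'\approx H$. The prior used by the algorithm has $\kappa\to0$.

Suppose first that $\tr M_n(S^t)=o(d)$. Choose $\delta_n\to0$ with $\P(\|H'-H\|_n>\delta_n)\to0$, and replace $H'$ by $H$ on this event. Proposition~\ref{prop:stab}(c), with $n\to\infty$ and then $u\to0$, gives $M^t\approx\bar M^t$.

Suppose now that $Q^{[t]}$ is nondegenerate. We isolate the fresh noise in $X^t$ and apply part (b).

\textit{No rotation is needed.} Take $\bar R$ block upper triangular with positive definite diagonal blocks. Since $\bar R^{-1}$ is bounded, $O\simeq R\bar R^{-1}$, which is block upper triangular. In any $2\times2$ partition of an orthogonal matrix with square diagonal blocks, the two off-diagonal blocks have equal Frobenius norms. Hence $O_{rs}\simeq0$ for all $r\ne s$. It follows that
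\[
R_{ss}\simeq O_{ss}\bar R_{ss},\qquad\|I-O_{ss}^\top O_{ss}\|_1=\sum_{r\ne s}\|O_{rs}\|_F^2=o_p(d).
\]
Therefore $\|R_{ss}^2-\bar R_{ss}^2\|_1=o_p(d)$. Lemma~\ref{lem:known}(b) gives $R_{ss}\simeq\bar R_{ss}$, and so $O_{ss}\simeq I$. Thus $R\simeq\bar R$, and \eqref{eq:rot} holds with $O=I$ and $\bar\Xi=\Xi$. We use this coupling, to which Section~\ref{app:iter} applies.

\textit{The fresh noise.} Let $\cG$ be generated by $\cF_{t-1}$ and $(U_t^\top G_kU_t)_k$. Define
\[
\zeta=\sum_k\Xi_{k,t}R_{tt}(A_k^t)^\top(\Sigma^t)^{-1/2},\qquad
\Upsilon=(\Sigma^t)^{-1/2}\sum_kA_k^tR_{tt}^2(A_k^t)^\top(\Sigma^t)^{-1/2},
\]
and define $\bar\zeta$ and $\bar\Upsilon$ in the same way with $\bar R_{tt}$. Given $\cG$, the matrices $\zeta$ and $\bar\zeta$ have i.i.d.\ centered Gaussian rows, with covariances $\Upsilon$ and $\bar\Upsilon$. Since $P_tG_kU_t$ is $\cG$-measurable, so is $H'-P_t^\perp\zeta$. The same is true of $H-\bar\zeta$.

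The matrix $\bar R_{tt}^2$ is a Schur complement of $Q^{[t]}$, so $cQ^{t,t}\preceq\bar R_{tt}^2\preceq Q^{t,t}$ for a constant $c>0$. Hence $cI\preceq\bar\Upsilon\preceq I$. By (H1), we also have $\|\Upsilon-\bar\Upsilon\|_1=o_p(d)$. With $h(x)=1/\max\{x,c\}$, put
\[
V=\bar\zeta\,\bar\Upsilon^{-1}=\bar\zeta\,h(\bar\Upsilon),\qquad V'=P_t^\perp\zeta\,h(\Upsilon).
\]
The pair $(Z,V)$ is centered Gaussian and independent of $X$. Its cross-covariance is the identity, and $\Cov(V)\preceq I/c$.

\textit{Closeness.} For a constant $C$,
\[
\E\big[\|P_t^\perp\zeta-\bar\zeta\|_F^2\mid\cG\big]\le2td\tr\Upsilon+Cn\|R_{tt}-\bar R_{tt}\|_F^2=o_p(nd).
\]
The difference $(H'-H)-(P_t^\perp\zeta-\bar\zeta)$ is $\cG$-measurable, and it is $\approx0$ because both terms are. The function $x\mapsto h(x^2)$ is Lipschitz on $\R$, and hence Lipschitz on symmetric matrices in Frobenius norm. Lemma~\ref{lem:known}(b) then gives $h(\Upsilon)\simeq h(\bar\Upsilon)$. Since
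\[
V'-V=(P_t^\perp\zeta-\bar\zeta)h(\Upsilon)+\bar\zeta\big(h(\Upsilon)-h(\bar\Upsilon)\big),
\]
we obtain
\[
\Delta_n:=\E\big[\|H'-H\|_n^2+\|V'-V\|_n^2\mid\cG\big]=o_p(1).
\]
Choose $\delta_n\to0$ with $\P(\Delta_n>\delta_n^2)\to0$. On this $\cG$-measurable event, replace $(H',V')$ by $(H,V)$. Then $\|H'-H\|_2\le\delta_n$ and $\|V'-V\|_2\le\delta_n$.

\textit{The Stein inequality.} Given $\cG$, the pair $(H',V')$ is Gaussian and $V'$ is centered. Its cross-covariance $\Psi$ equals $\Upsilon h(\Upsilon)\otimes P_t^\perp$, or the identity on the exceptional event. In both cases $0\preceq\Psi\preceq I$. The Jacobian $\nabla\eta_\Pi$ is positive semi-definite and has polynomial growth. Gaussian integration by parts therefore gives
\[
\E\langle V',\eta_\Pi(H')\rangle=\E\tr\{\Psi\,\nabla\eta_\Pi(H')\}\le\E\dv\eta_\Pi(H').
\]
This is \eqref{eq:stein}. Proposition~\ref{prop:stab}(b), with $n\to\infty$ and then $u\to0$, gives $M^t\approx\bar M^t$. The induction is complete, which proves Theorem~\ref{th:main} and Corollary~\ref{cor:robust}. \qed

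\section{Proof of Proposition~\ref{prop:avg}}\label{app:avg}
\textit{Case (P1).} Fix $\epsilon\in(0,1)$, and replace each $\bar M^t$ with $t\ge1$ by the approximation $g(H^t)$ of Remark~\ref{rem:white}. This changes $U^\top U'/n$ by $O(\sqrt\epsilon)$ in $L^1$. Now $U$ and $U'$ are uniformly Lipschitz functions of $(X,M^0)$ and of an independent standard Gaussian array, and by (H2) their norms at the origin are $O(\sqrt n)$.

By the Gaussian Poincar\'e inequality, each entry of $U^\top U'/n$ has expected conditional variance $O(1/n)$ given $(X,M^0)$. Its conditional mean is a uniformly pseudo-Lipschitz function of $(X,M^0)$, and depends only on $X$ if neither factor is $M^0$. It is therefore within $o_p(1)$ of its expectation. Letting $\epsilon\to0$ proves the claim.

\textit{Case (P2).} Extend the rows of $(X,M^0,Z^1,\dots,Z^T)$ to a stationary process indexed by $\mathbb Z$. This process is ergodic, being the product of an ergodic process and an independent i.i.d.\ one. Let $\tilde M_i^t=\E[X_i\mid(H_j^t)_{j\in\mathbb Z}]$. For $\ell<i\le n-\ell$,
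\[
\E|\tilde M_i^t-\bar M_i^t|^2\le\E\big|\tilde M_0^t-\E[X_0\mid(H_j^t)_{|j|\le\ell}]\big|^2.
\]
The right side tends to zero as $\ell\to\infty$, by martingale convergence. Hence $\E\|\tilde M^t-\bar M^t\|_n^2\to0$, and we may replace $\bar M^t$ by $\tilde M^t$. The ergodic theorem now shows that $U^\top U'/n$ converges in $L^1$ to a constant. The same argument for the channel $XS^{1/2}+N$ shows that $\psi_n(S)$ converges.

\textit{Case (P3).} Include $N^0$ in the Gaussian array. The approximation and variance bound of case (P1) show that $U^\top U'/n$ is within $o_p(1)$ of its conditional mean given $X$. For each codeword $x$, the posterior mean satisfies $f_t(x\circ y)=x\circ f_t(y)$, where $\circ$ is the entrywise product. Multiplication by $x$ preserves inner products and the law of the Gaussian array. So the conditional mean does not depend on $X$.

\textit{Case (P4).} The posterior means act row by row, so $U^\top U'/n$ is an average of the independent matrices $U_i(U_i')^\top$. By Jensen's inequality, all row norms have fourth moments $O(d^2)$. The expected squared Frobenius deviation is therefore $O(d^2/n)=o(d)$. \qed

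\section{Useful Results}
We write $W_2$ for the quadratic Wasserstein distance on Euclidean space.

\begin{lemma}\label{lem:known}
\begin{enumerate}[label=(\alph*)]
\item \cite[Theorem~8.3.1]{AGS} Let $(\mu_\tau)$ be a weakly continuous curve of probability measures with finite second moments. If $\partial_\tau\mu_\tau+\dv(v_\tau\mu_\tau)=0$ in distributions, then $W_2(\mu_\alpha,\mu_\beta)\le\int_\alpha^\beta\|v_\tau\|_{L^2(\mu_\tau)}\,d\tau$.
\item \cite{PS} For positive semi-definite $A$ and $B$, we have $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$.
\item \cite{Tal} In every dimension, $W_2^2(\nu,\Normal(0,I))\le2\KL(\nu\|\Normal(0,I))$ for all probability measures $\nu$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:norm}
Let $A_k\in\R^{d\times d}$ satisfy $\sum_kA_kA_k^\top\preceq bI$ and $\sum_kA_k^\top A_k\preceq bI$. Let $\Xi_k$ be independent standard Gaussian matrices of a common size, with at most $m$ rows and $m$ columns, where $m\ge d$. Then the norm of the map $L\mapsto\sum_k\Xi_kLA_k^\top$, with respect to Frobenius norms, has second moment at most $20bm$.
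\end{lemma}
\begin{proof}
The norm equals $\|\sum_kA_k\otimes\Xi_k\|_{\op}$. By scaling and adding rows and columns, we may assume that $b=1$ and that the $\Xi_k$ are $m\times m$. With independent copies $\Xi_k'$, put $S=\sum_kA_k\otimes(\Xi_k+i\Xi_k')/\sqrt{2m}$. Under our conditions on the $A_k$, \cite[Theorem~3.3]{HT} states that
\[
\E\exp(\tau S^*S)\preceq\exp(4\tau+4\tau^2/m)\,I,\qquad0\le\tau\le m/2.
\]
Take $\tau=m/2$, take the trace and apply Jensen's inequality. This gives $\E\|S\|_{\op}^2\le6+2\log(md)/m\le10$. The real part of $S$ has norm at most $\|S\|_{\op}$, and the lemma follows.
\end{proof}

\end{document}
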